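# The Price of Context-Free Rewards in Recursive Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Formal languages let a designer state what a learning agent should achieve and leave the construction of rewards to a compiler. Hahn et al. proposed recursive Markov decision processes (RMDPs) as a compilation target for all context-free requirements, with palindromes as a benchmark. We show that no recursive reward machine is correct for palindromes, even if it may toss coins, take advice from the agent, and pay arbitrary real rewards. For every proper machine there is an environment in which the requirement can be met with probability $1-\varepsilon$, while a reward-optimal strategy meets it with probability at most $\varepsilon$. We then determine what is possible for episodes of expected length $n$. A machine with $k$ exits needs size, running time, or reward precision $2^{\Omega(n/k)}$, and $n^{O(1)}2^{O(n/k)}$ suffices for every context-free language. Our method also yields a context-free language on which every probabilistic pushdown automaton has advantage $2^{-\Omega(n)}$. This is optimal and improves the $O(\log n/n)$ bound of Hromkovič and Schnitger.

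## 1 Introduction

A reinforcement learning (RL) agent is only as useful as its reward signal is accurate. Reward machines [11] derive this signal from an automaton that watches the agent's behavior. The automaton may be nondeterministic, with its choices left to the agent, provided that this does not distort the objective [7]. For some classes of rewards, the limits of expressiveness have been studied [1].

Hahn, Perez, Schewe, Somenzi, Trivedi, and Wojtczak [8] extended RL to the recursive MDPs of Etessami and Yannakakis [4]. Their Recursive Q-learning replaces the call stack by a vector with one value per exit. As one of three applications, they state informally that RMDPs can express all context-free requirements on finite MDPs. They illustrate this by training an agent to produce palindromes while it resolves the nondeterminism of a pushdown automaton.

For deterministic context-free languages the approach is sound, and it has since been developed into pushdown reward machines [12]. Beyond that class, the known limitations concern choice and chance separately. Pushdown automata whose choices can be resolved online do not recognize all context-free languages [6]. Neither do probabilistic pushdown automata: Hromkovič and Schnitger [9, 10] bound their advantage on an inner-product language by $O(\log n/n)$, and Yamakami [13] treats palindromes with bounded error.

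These results do not settle the question for RMDPs. An RMDP can ask the agent for facts about the past and keep it honest by random audits. It can also accumulate rewards of order $n$, so an advantage of $1/n$ may be enough. We show that audits do help, and we determine by how much.

**Rewards with Recursion.** A recursive reward machine is an RMDP that reads the letters emitted by the environment. The following environment is hard for all such machines.

**Example 1 (Mirror with an Unreliable Stop Button).** The environment first emits a random binary word $u$. The agent then emits bits of its choice, and must end the episode on a palindrome of even length. Its stop button rarely works, and a failed attempt emits a $0$.

The task is easy. The agent completes $P=uu^R$ and presses the button. After each failure it emits $0P$ and presses again. Every attempt is then made on a palindrome $P00P\cdots00P$.

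This solution uses $u$ many times, whereas a stack gives up its content only once. The exit-value abstraction of [8] implies that some near-optimal strategy has no memory other than a stack. Hence the rewards cannot favor the correct behavior by a noticeable margin.

**Limits of Recursive Rewards.** We obtain three results.

- **Impossibility.** No proper machine rewards palindromes correctly in all environments, even if the agent optimizes exactly (Corollary 1).
- **A Tight Trade-off.** With $k$ exits and horizon $n$, palindromes require cost $2^{\Omega(n/k)}$, even for a machine tailored to one three-state environment. Every context-free language can be captured at cost $n^{O(1)}2^{O(n/k)}$ (Corollary 2).
- **Environments without Choices.** For a second context-free language, machines fail even to rank two Markov chains (Theorem 4). The proof gives the optimal bound for probabilistic pushdown automata (Theorem 3).

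**Overview.** Section 2 defines the model. Section 3 presents the lower bound and Section 4 the matching construction. Section 5 treats environments without choices. Complete proofs are in the appendices.

## 2 Recursive Reward Machines

An RMDP [4, 8] is a finite collection of finite *components*. A component has *nodes*, including *entries* and *exits*, and it has *boxes*. A box $B$ is mapped to a component, and has a call port $(B,en)$ for each entry and a return port $(B,ex)$ for each exit of that component. Nodes and ports are called *vertices*.

- At a call port $(B,en)$, the box is pushed and a new *frame* starts at $en$.
- At an exit $ex$, the frame ends. The top box $B$ is popped and execution moves to $(B,ex)$. If the stack is empty, execution terminates.
- At any other vertex, the agent picks an action. This determines a real reward and a distribution over the vertices of the component.

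Calls and returns take one step and pay nothing. Strategies may randomize and depend on the history. An RMDP has *$k$ exits* if no component has more than $k$.

An *environment* $E$ over an alphabet $\Sigma$ is a finite MDP whose transitions emit letters. It has an absorbing state $\mathsf{end}$, which every strategy reaches almost surely. Transitions into $\mathsf{end}$ emit the marker $\dashv$, and all others emit a letter of $\Sigma$. An episode opens with the agent choosing one of finitely many initial distributions; usually there is only one. The *trace* is the word emitted before the first $\dashv$. The *horizon* is the maximal expected time to reach $\mathsf{end}$, over all states and strategies. We write $\mathrm{Sat}(E,L)$ for the supremum of the probability that the trace lies in $L$.

A *recursive reward machine* $R$ is an RMDP with an initial vertex and with additional *read nodes*. A read node has one successor for each letter of $\Sigma\cup\{\dashv\}$. In the product $E\times R$, the machine starts once the initial state of $E$ is drawn, and $E$ makes a transition whenever $R$ is at a read node. The agent sees everything and picks the actions of both. If $E$ has $g$ states and $R$ has $k$ exits, then $E\times R$ is an RMDP with $gk$ exits.

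We assume that $R$ terminates only after reading $\dashv$. A machine that stops earlier can be wrapped in a component that reads the remaining letters without reward. Let $\tau$ be the number of steps until termination. We impose the properness condition of [8], but only from the start of an episode.

**Assumption 1 (Proper Machines).** In every environment, every strategy has $\mathbb E[\tau]<\infty$.

We write $\mathrm{Val}(E,R)$ for the optimal expected total reward. A strategy is *$\zeta$-optimal* if it earns at least $\mathrm{Val}(E,R)-\zeta$.

**Cost.** The *cost* of $R$ is the least $S\ge2$ such that

- $R$ has at most $S$ vertices,
- all rewards lie in $[-S,S]$, and
- $\mathbb E[\tau^2]\le Sn^2$ for all $n$, all environments of horizon at most $n$, and all strategies.

**Lemma 1 (Finite Cost).** *Every proper machine has finite cost, and its products have optimal strategies.*

**Capturing a Requirement.** We say that $R$ *captures $L$ at horizon $n$* if, in every environment $E$ of horizon at most $n$, every $1$-optimal strategy satisfies $L$ with probability at least $\mathrm{Sat}(E,L)-\frac12$. The tolerance $1$ only fixes the unit of reward. The bound on rewards in the cost therefore measures the relative precision that a learner must reach.

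## 3 A Lower Bound for Multi-Exit Reward Machines

Let $\mathrm{PAL}=\{ww^R: w\in\{0,1\}^*\}$.

**Theorem 1 (Palindrome Lower Bound).** *For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. For all integers $k\ge1$ and $t\ge C$, there are environments $E$ and $E'$ of horizon at most $Ckt$, where $E$ has three states, such that*
$$\mathrm{Sat}(E,\mathrm{PAL})\ge1-\varepsilon,\qquad \mathrm{Sat}(E',\mathrm{PAL})\le\varepsilon,$$
*and for every machine $R$ with $k$ exits and cost at most $2^t$:*

*(a) some $2^{-t}$-optimal strategy of $E\times R$ satisfies $\mathrm{PAL}$ with probability at most $\varepsilon$;*

*(b) $\mathrm{Val}(E',R)\ge \mathrm{Val}(E,R)-2^{-t}$.*

The environments are chosen before the machine, so knowing them does not help the designer. The proof of (a) also applies unchanged if the machine sees the states and actions of $E$. Part (b) lets us pass from near-optimal strategies to optimal ones.

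**Corollary 1 (No Machine for Palindromes).** *For every proper machine $R$ and every $\varepsilon>0$, there is an environment in which $\mathrm{PAL}$ can be satisfied with probability at least $1-\varepsilon$, but some reward-optimal strategy satisfies it with probability at most $\varepsilon$. This holds for every reward-optimal strategy, unless $R$ has the same value in all environments.*

The proof only compares values. It therefore also covers step-wise discounting, which can be simulated with one more exit [8].

Theorem 1 rests on two lemmas. A *labelled strategy* attaches a label from a finite set to each frame. The label of a new frame is a function of the call port and the caller's label. The action is a function of the current vertex and label.

**Lemma 2 (Quantized Exit Values).** *Let $E$ have $g$ states, a single initial state, and horizon at most $n$. Let $R$ have $k$ exits and cost at most $S$. For every $\zeta\in(0,1]$, the product has a $\zeta$-optimal labelled strategy with at most $(3Sn/\zeta)^{5gk}$ labels.*

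The labels are rounded exit-value vectors. The idea is that of the tabular implementation in [8], and the lemma supplies an error bound for it.

Under a labelled strategy, the product can be simulated by a *probabilistic pushdown automaton* (PPDA). Each state of a PPDA does one of the following:

- it reads the next input letter and branches on it (after the input, it reads $\dashv$);
- it moves to a random state;
- it pushes a fixed symbol and moves to a fixed state;
- it pops a symbol and branches on it (on an empty stack, it rejects);
- it accepts or rejects.

The usual one-way models can be put in this form. We write $\mathrm{acc}(w)$ for the probability of accepting $w$. The second lemma says that a PPDA cannot reproduce a random word.

**Lemma 3 (No Copying).** *Suppose that a PPDA with $N$ states satisfies $\sum_{y\in\{0,1\}^{2b}}\mathrm{acc}(xy)\le1$ for every $x\in\{0,1\}^{2b}$. Then, for uniform $x$,*
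$$\mathbb E[\mathrm{acc}(xx)]\le(16Nb)^{28}\,2^{-b}.$$

Lemma 2 gives $\log N=O(kt)$. So the random word in Example 1 is beyond reach once its length is a large multiple of $kt$.

## 4 A Matching Construction for Context-Free Requirements

Let $L_{\le n}$ be the set of words of $L$ of length at most $n$.

**Theorem 2 (Audited Parsing).** *For every context-free language $L$ and all $k,n\ge1$, there is a machine with $k$ exits and cost $(2n)^{O(1)}2^{O(n/k)}$ with the following property. In every environment, every strategy earns at most $\Pr[\text{trace}\in L_{\le n}]$ in expectation, and every strategy of the environment extends to a strategy of the product that earns exactly this amount. The implied constants depend only on $L$.*

The machine stores the trace in $O(k)$ chunks, one per frame. When the episode ends, the agent may claim that the trace is in $L$. The machine follows a random branch of the claimed parse tree and asks the agent for the chunk that contains the leaf. It checks the answer by sending a single random bit down the stack. The check uses Brier's quadratic score [3], in the spirit of rational proofs [2].

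**Corollary 2 (Exit–Cost Trade-off).** *For $n\ge2$, the least cost of a $k$-exit machine that captures $\mathrm{PAL}$ at horizon $n$ is at least $2^{\Omega(n/k)}$ and at most $n^{O(1)}2^{O(n/k)}$. The upper bound holds for every context-free language.*

Thus palindromes can be captured at polynomial cost exactly when $k=\Omega(n/\log n)$. At polynomial cost, the exit-value vectors of Recursive Q-learning must have dimension nearly linear in the episode length.

## 5 Lower Bounds for Environments without Choices

In Example 1 the agent writes part of the trace. We now show that reward machines also fail when they only have to evaluate a trace.

For binary words $x$ and $y$, let $\langle x,y\rangle$ be the inner product modulo $2$ of $x^R$ and $y$, with the longer of these two words truncated at its end. A *block* is a word $x_1\#x_2\#x_3\#x_4s$ with binary *fields* $x_i$ and a *selector* $s\in\{\mathtt l,\mathtt r\}$. Its *value* is $\langle x_1,x_3\rangle$ if $s=\mathtt l$, and $\langle x_2,x_4\rangle$ if $s=\mathtt r$. A *group* is a nonempty sequence of blocks followed by a semicolon. It is *odd* if the values of its blocks have an odd sum.

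Let $L_\oplus$ consist of the sequences of groups that contain an odd group. This language is context-free: a pushdown automaton guesses each selector at the start of its block and computes the corresponding inner product.

**Theorem 3 (Exponentially Small Advantage).** *There is $c>0$ such that, for every PPDA with $N\ge2$ states and every $n$, there is a word of length $n$ whose membership in $L_\oplus$ the PPDA decides correctly with probability at most $\frac12+4\cdot2^{-cn/\log N}$.*

Inner products and discrepancy were already used against PPDAs in [9, 10]. The exponential bound comes from the selectors, which force a fresh guess in every block.

For a fixed automaton, the bound is optimal up to the constant in the exponent. Given a grammar with $d$ rules in Greibach normal form, a PPDA can guess a derivation at random and accept if the guess succeeds. For a word in the language this has probability at least $d^{-n}$. If the guess fails, it rejects with probability $(2d)^{-n}$ and otherwise tosses a fair coin. Its advantage is $2^{-O(n)}$.

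**Theorem 4 (Indistinguishable Markov Chains).** *For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. For all integers $k\ge1$ and $t\ge C$, there are environments $G$ and $G'$ without choices, of horizon at most $Ckt^2$, such that*
$$\mathrm{Sat}(G,L_\oplus)\ge1-\varepsilon,\qquad\mathrm{Sat}(G',L_\oplus)\le\varepsilon,$$
*and $\mathrm{Val}(G',R)\ge\mathrm{Val}(G,R)-2^{-t}$ for every machine $R$ with $k$ exits and cost at most $2^t$.*

## 6 Conclusion

Recursive reinforcement learning is feasible because a call stack can be summarized by a few exit values. The same fact limits what recursive rewards can ask of an agent. A fixed machine cannot express palindromes. On a bounded horizon every context-free requirement can be expressed, and the exponent $n/k$ in the cost is optimal. We leave open which languages can be captured by a fixed machine, and whether the horizon in Theorem 4 is optimal.

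## A Proof of Lemma 1

Call the reads up to and including the first $\dashv$ *live*, and let $\ell$ be their number. At horizon $n$,
$$\mathbb E[\ell^2]\le2\sum_{j\ge0}\mathbb E[(\ell-j)^+]\le2n\sum_{j\ge0}\Pr[\ell>j]\le2n^2 .$$

An *excursion* starts in a reachable configuration. It lasts until a live read is made or the frame in which it started ends. Its possible behaviors depend only on the starting vertex and on whether $\dashv$ has been read.

By properness, the length $T$ of an excursion has finite expectation under every strategy. These expectations have a common bound $K\ge1$. Otherwise, one of the finitely many starting situations would have strategies with $\mathbb E[T]\ge2^i$ for all $i$, and their mixture with weights $2^{-i}$ would violate properness.

After $j$ steps an excursion has at most $j+1$ open frames, so its remainder consists of at most $j+1$ excursions. Hence $g(j)=\mathbb E[(T-j)^+]$ satisfies
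$$g(j)\le K(j+1)\Pr[T>j]=K(j+1)\bigl(g(j)-g(j+1)\bigr).$$
It follows that $g(j)\le K\prod_{i=1}^j(1-\frac1{Ki})$, which tends to $0$. Since $j\Pr[T>2j]\le g(j)$, we can fix $H$ such that $\Pr[T>H]\le\frac1{4(H+1)}$ for all excursions and strategies.

Divide a run into *rounds*. A round is an excursion, interrupted after $H$ steps if it has not ended. A round that is interrupted or ends in a live read adds at most $H$ frames. Every other round removes one frame.

Let $Y$ be the number of rounds, and $X_j$ the number of interruptions among the first $j$. If $Y>j$, then a frame remains after $j$ rounds, so $j\le(H+1)(X_j+\ell)$. Also, $X_j$ is dominated by a binomial variable of mean $\frac{j}{4(H+1)}$. Chernoff's bound gives
$$\Pr[Y>j]\le\Pr[2(H+1)\ell\ge j]+e^{-j/(12(H+1))}.$$
Summing with weights $2j+1$ gives $\mathbb E[Y^2]=O(n^2)$, with a constant that depends only on $R$. As $\tau\le HY$, the cost is finite.

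The second-moment bound also makes the expected total reward a uniform limit of finite-horizon rewards. It is therefore continuous on the compact space of strategies and attains its maximum. ∎

## B Proof of Lemma 2

Put $\theta=\zeta/(4S^2n^2)$, $\lambda=1-\theta$, $\eta=\theta\zeta/2$, and $U=S/\theta$. Since $1-\lambda^i\le i\theta$, discounting every step by $\lambda$ changes the expected reward of any strategy by at most $S\theta\,\mathbb E[\tau^2]\le\zeta/4$. It thus suffices to be $\zeta/2$-optimal for the discounted reward.

Let $q$ be a vertex of the product, and let $v$ assign a value in $[-U,U]$ to each exit of its component. Let $x(v,q)$ be the optimal discounted value from $q$ with an empty stack, when termination through $ex$ leads to a final payment $v(ex)$. Then $|x(v,q)|\le U$ and $|x(v,q)-x(\tilde v,q)|\le\|v-\tilde v\|_\infty$. The principle of optimality gives
$$x(v,q)=\begin{cases}\lambda v(q)& q\text{ is an exit},\\ \lambda\,x(v',en),\ \text{ where } v'(ex)=x(v,(B,ex)) & q=(B,en),\\ \max_a\bigl\{r(q,a)+\lambda\sum_{q'}p(q'\mid q,a)\,x(v,q')\bigr\}&\text{otherwise.}\end{cases}$$

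The labels are the vectors with entries in $\eta\mathbb Z\cap[-U,U]$, and the first frame has label $0$. A call from a frame labelled $v$ gives the new frame the label $v'$, rounded toward zero. Elsewhere the strategy plays an action that attains the maximum. Each of the at most $gk$ coordinates takes at most
$$2U/\eta+1=64S^5n^4/\zeta^3+1\le(3Sn/\zeta)^5$$
values.

Let $\varphi_i=x(v,q)$ for the label $v$ and vertex $q$ at time $i$, and let $r_i$ be the reward at that time. Both are $0$ after termination. We claim that
$$\bigl|\,\mathbb E[r_i+\lambda\varphi_{i+1}\mid\text{history}]-\varphi_i\bigr|\le\eta .$$
At a call, this follows from the Lipschitz bound. At a return, it holds because the label of the frame differs from the caller's vector $v'$ by at most $\eta$. At all other steps the difference is $0$.

Multiplying by $\lambda^i$ and summing shows that the discounted reward is at least $\varphi_0-\eta/\theta=\varphi_0-\zeta/2$. Here $\varphi_0$ is the optimal discounted value. ∎

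## C Proof of Lemma 3

Divide the positions of inputs of length $\ell$ into $M$ nonempty intervals, called *segments*. A step of a PPDA *belongs* to the segment that contains the next unread letter, or to the last segment if no letter is left. Two distinct segments are *linked* in a run if a symbol pushed in one is popped in the other.

The stack discipline makes the link graph *non-crossing*: there are no links $\{i,j\}$ and $\{i',j'\}$ with $i<i'<j<j'$. This view of pushdown computations is classical; see [5]. Non-crossing graphs are outerplanar, so they have at most $2M$ edges and are $3$-colorable.

**Lemma 4 (Skeletons).** *The accepting runs of an $N$-state PPDA on inputs of length $\ell$ can be partitioned into at most $(16N\ell/M)^{7M}$ classes, such that all runs in a class $s$ have the same link graph and the following holds. Let $\mathrm{acc}_s(w)$ be the total probability of the runs on $w$ in $s$. Let $I$ and $J$ be disjoint sets of segments with no link between $I$ and $J$, and fix the letters of all other segments. Then $\mathrm{acc}_s(w)=f(w|_I)\,g(w|_J)$ for some nonnegative functions $f$ and $g$.*

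*Proof.* Call a push or pop *external* if it is not matched within its segment. Its *partner* is the segment of the matching operation, or $\infty$ for a push that is never matched. Within a segment, the external pops precede the external pushes, and both come in nonincreasing order of partner. So the external operations with a given partner are consecutive among the external operations.

Cut the run at the start of each segment. Within each segment, also cut just before the first external operation with each partner. This produces at most $M+2\cdot2M+M=6M$ nonempty *pieces*. A push and a pop matched within a segment cannot enclose an external operation, so they lie in the same piece. Every piece therefore has one of four types.

1. It has no external operation.
2. It starts with an external push, and all its external operations are pushes that are never popped.
3. It starts with an external push, and all its external operations are pushes that are popped later.
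4. It starts with an external pop, and all its external operations are pops.

The pieces of types 3 and 4 are matched like brackets, with one pair for each link. The second piece of a pair removes exactly the word left by the first. No piece of type 2 lies between them.

The *skeleton* of the run lists the type, initial state, and initial head position of each piece. It ends with an entry of a fifth type that holds the final state and head position. Pad the list to length $7M$ by repeating this entry. Head positions are nondecreasing and $\ell\ge M$, so the number of skeletons is at most
$$(5N)^{7M}\binom{\ell+7M}{7M}\le\Bigl(5eN\bigl(1+\tfrac{\ell}{7M}\bigr)\Bigr)^{7M}\le(16N\ell/M)^{7M}.$$
We take the skeletons as classes. A skeleton determines the bracket matching, and hence the link graph.

Fix a skeleton $s$ and an input $w$. Regard each pop transition as labelled by the symbol it pops. A *filling* of a piece is a nonempty sequence of transitions such that

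- it leads from the recorded state and head position to the next recorded ones;
- its steps belong to the piece's segment and agree with the letters of $w$;
- pushes and pops matched within it have equal symbols; and
- its unmatched operations are as the type prescribes.

For a matched pair of pieces, we require in addition that the second filling removes the word left by the first.

Choose fillings independently for each unpaired piece and each matched pair. Their concatenation is a valid accepting run, because the word that a piece of type 4 removes is on top of the stack when that piece starts. Cutting this run returns the same fillings and the same skeleton. So the runs on $w$ with skeleton $s$ correspond bijectively to these choices.

Transition probabilities multiply. Hence $\mathrm{acc}_s(w)$ is a product of nonnegative sums, each depending on one segment or on two linked segments. No factor depends on both $I$ and $J$, so we can collect the factors into $f$ and $g$. If one of the two is infinite somewhere, then the other vanishes identically because $\mathrm{acc}_s\le1$, and we take $f=g=0$. ∎

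*Proof of Lemma 3.* Write the input as $x_1x_2y_1y_2$, with four segments of length $b$. There are at most $(16Nb)^{28}$ skeletons. Each skeleton $s$ lacks one of the links $\{1,3\}$ and $\{2,4\}$. Suppose it lacks the first; the other case is symmetric.

Fix $x_2=y_2=z$. Then $\mathrm{acc}_s(x_1zy_1z)=f(x_1)g(y_1)$. The hypothesis gives $f(x_1)\sum_{y_1}g(y_1)\le1$ for every $x_1$. Therefore
$$\sum_{x_1}f(x_1)g(x_1)\le\max_{x_1}f(x_1)\cdot\sum_{y_1}g(y_1)\le1 .$$
Averaging gives $\mathbb E[\mathrm{acc}_s(xx)]\le2^{-b}$. Now sum over $s$. ∎

## D Proof of Theorem 1 and Corollary 1

A machine of cost at most $2^t$ has at most $2^t$ exits, so we may assume $k\le2^t$. Let $b=C_0kt$, where $C_0$ is an absolute integer constant fixed below. Put
$$\delta=\varepsilon/8,\qquad\alpha=\delta/(2b),\qquad\beta=\delta^2\alpha .$$

### D.1 The Two Environments

The environment $E$ has the states $\mathsf{noise}$, $\mathsf{free}$, and $\mathsf{end}$, and starts in $\mathsf{noise}$.

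- In $\mathsf{noise}$, it emits a uniform bit. It moves to $\mathsf{free}$ with probability $\alpha$ and otherwise stays.
- In $\mathsf{free}$, the actions are $0$, $1$, and $\mathsf{stop}$. With probability $\beta$, the episode ends whatever the action. Otherwise, the actions $0$ and $1$ emit that bit, while $\mathsf{stop}$ ends the episode with probability $\delta$ and emits $0$ with probability $1-\delta$.

If forced endings are ignored, the strategy of Example 1 spends at most $(2/\alpha+2)/\delta\le4/(\alpha\delta)$ steps in $\mathsf{free}$ in expectation. It can fail only through a forced ending, which has probability at most $4\beta/(\alpha\delta)=4\delta$. So it satisfies $\mathrm{PAL}$ with probability at least $1-\varepsilon$.

A play has a *repetition at offset $d\ge2b$* if its first $2b$ letters are all emitted in $\mathsf{noise}$, and the word $x$ that they form appears again at positions $d+1,\dots,d+2b$.

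The environment $E'$ behaves like $E$ until a repetition is completed. It then emits the complement of the first letter and ends the episode, so that the trace is not a palindrome. It is finite, since it only needs to remember $x$, the last $2b$ letters, and bounded counters.

Both horizons are at most $1/\alpha+1/\beta+2\le n:=5b/\delta^3$. If $C$ is large enough and $t\ge C$, then $n\le Ckt$ and $b\le n\le2^{2t}$.

### D.2 Palindromes Are Unlikely in $E'$

The noise phase emits fewer than $2b$ letters with probability at most $2b\alpha=\delta$. A uniform $x\in\{0,1\}^{2b}$ has a period $d\le b$ with probability at most $\sum_{d\le b}2^{d-2b}\le2^{1-b}\le\delta$. Suppose that neither event occurs.

Let $P$ and $P'$ be palindromic prefixes of the trace with $2b\le|P|<|P'|$. Since $P'$ starts with $P$, it ends with $P^R=P$. Thus $x$ occurs in $P'$ at offset $|P'|-|P|$. This offset exceeds $b$, as $x$ has no period $d\le b$. Given three such prefixes, the first and third differ in length by more than $2b$, so the third contains a repetition.

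Hence at most two prefixes of length at least $2b$ are palindromes without a repetition. At each of them, the episode ends with probability at most $\delta+\beta\le2\delta$. Therefore $\mathrm{Sat}(E',\mathrm{PAL})\le6\delta\le\varepsilon$.

### D.3 A Near-Optimal Strategy without Repetitions

Apply Lemma 2 to $E\times R$ with $S=2^t$ and $\zeta=2^{-2t}$. This gives a $2^{-2t}$-optimal labelled strategy $\sigma$ with $2^{O(kt)}$ labels. Throughout this subsection, the implied constants are absolute and independent of $C_0$. Let $\rho$ be the probability of a repetition under $\sigma$.

Put $D=2^{14t}$. By Markov's inequality, the trace is longer than $D$ with probability at most $n/D\le2^{-12t}$.

For $2b\le d\le D$, define a PPDA on inputs $xy$ with $|x|=|y|=2b$. It simulates $E\times R$ under $\sigma$. It keeps the current vertex, the current label, and a letter counter in its state, and the suspended boxes and labels on its stack. It takes the first $2b$ noise bits from $x$, rejecting if the noise phase is shorter, and uses its own coins for all other randomness. It accepts when the letters $d+1,\dots,d+2b$ have been emitted and found equal to $y$.

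This PPDA has $N=2^{O(kt)}$ states. For each $x$ we have $\sum_y\mathrm{acc}(xy)\le1$, because different $y$ correspond to disjoint events of the simulated play. Moreover, $\mathbb E[\mathrm{acc}(xx)]$ is the probability of a repetition at offset $d$. By Lemma 3,
$$\rho\le2^{-12t}+D(16Nb)^{28}2^{-b}\le2^{-12t}+2^{O(kt)-C_0kt}.$$
Fix $C_0$ so that this is at most $2^{1-12t}$.

Let $\sigma'$ be a strategy of $E'\times R$ that follows $\sigma$ until a repetition is completed and is arbitrary afterwards. The plays of $\sigma$ and $\sigma'$ can be coupled so that they coincide outside an event of probability $\rho$.

Thus $\sigma$ produces a palindrome with probability at most $6\delta+\rho\le\varepsilon$, which proves (a). By Cauchy–Schwarz, the exceptional event contributes at most $S\sqrt{\rho\,\mathbb E[\tau^2]}\le S^{3/2}n\sqrt\rho$ in absolute value to either expected reward. Hence
$$\mathrm{Val}(E',R)\ge\mathrm{Val}(E,R)-2^{-2t}-2\cdot2^{3.5t}\cdot2^{0.5-6t}\ge\mathrm{Val}(E,R)-2^{-t},$$
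which proves (b). ∎

### D.4 Proof of Corollary 1

We may assume $\varepsilon<1$. Suppose that $\Delta=\mathrm{Val}(F',R)-\mathrm{Val}(F,R)>0$ for some environments $F$ and $F'$. In each of them, keep only a best initial distribution.

By Lemma 1, the cost of $R$ is finite. Apply Theorem 1 with $\varepsilon/2$, and with $t$ so large that $2^t$ bounds the cost and $2^{-t}<\varepsilon\Delta/2$. Take the disjoint union of $E$, $E'$, $F$, and $F'$, with a common state $\mathsf{end}$. Offer the agent two initial distributions:

1. start $F$ with probability $\varepsilon/2$, and $E$ otherwise;
2. start $F'$ with probability $\varepsilon/2$, and $E'$ otherwise.

The first allows success with probability at least $(1-\varepsilon/2)^2\ge1-\varepsilon$. The second allows success with probability at most $\varepsilon$. The value of the second exceeds that of the first by at least $\varepsilon\Delta/2-2^{-t}>0$, so every optimal strategy picks the second.

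If all environments have the same value, offer a choice between $E$ and $E'$. Picking $E'$ is then optimal. ∎

## E Proof of Theorem 2 and Corollary 2

For $k\le2$, a single component with $2^{O(n)}$ nodes stores up to $n$ letters and pays $1$ if the trace is in $L_{\le n}$. So let $k\ge3$, and put
$$p=\min\{\lfloor(k-1)/2\rfloor,\,n\},\qquad h=\lfloor n/p\rfloor+1 .$$
Let $W$ be the number of words of length at most $h$, and let $\nu$ map these words injectively to $\{1/W,2/W,\dots,1\}$. Fix a grammar in Chomsky normal form for the nonempty words of $L$. The exits are $\mathsf{done}$ and the pairs $(c,z)$ with $1\le c\le p$ and $z\in\{0,1\}$. Unless stated otherwise, a caller passes an exit on without reward.

**Storing the trace.** For $c\le p$, component $M_c$ reads the $c$-th chunk of $h$ letters into its control state. It then calls $M_{c+1}$ through a box reserved for that chunk. If an $(n+1)$-st letter of $\Sigma$ arrives, the machine instead reads to the end and leaves through $\mathsf{done}$. Since $ph>n$, no component $M_{p+1}$ is needed.

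If $\dashv$ arrives after a trace $w$ of length $\ell\le n$, the current component calls a checker for length $\ell$. It again uses a box reserved for its own, possibly shorter, chunk.

**Parsing.** For $\ell=0$, the checker pays $1$ if the empty word is in $L$, and leaves through $\mathsf{done}$. Otherwise the agent may leave through $\mathsf{done}$, or collect reward $1$ and assert that the start symbol derives $w$.

An *assertion* $(X,i,j)$ states that $X$ derives $w_i\cdots w_j$.

- If $i<j$, the agent picks a rule $X\to YZ$ and an index $i\le m<j$. The checker moves to $(Y,i,m)$ or $(Z,m+1,j)$, with probabilities proportional to the lengths of the two intervals.
- If $i=j$, let $c$ be the index of the chunk that contains position $i$. The agent names a candidate $u'$ for this chunk. It must have the right length, and its letter $a$ at position $i$ of the trace must have a rule $X\to a$.

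If the agent has no legal choice, the checker pays $-n$ and leaves through $\mathsf{done}$.

**Auditing.** Given $u'$, the checker pays $-nW^2\nu(u')^2$. It draws a bit $z$ with mean $\nu(u')$ and leaves through $(c,z)$. When this exit reaches $M_c$, the return port identifies the true chunk $u$. Then $M_c$ pays $nW^2(2z\nu(u)-\nu(u)^2)$ and leaves through $\mathsf{done}$. The two payments have expected sum
$$-nW^2\bigl(\nu(u)-\nu(u')\bigr)^2 .$$
This is $0$ if $u'=u$, and at most $-n$ otherwise.

**Correctness.** No assertion has positive value. A true assertion has value $0$, attained by answering truthfully. We claim that a false assertion about an interval of length $l$ has value at most $-n/l$.

For $l=1$, either no choice is legal or every legal $u'$ differs from $u$. For $l>1$, every legal choice produces a false assertion of some length $l'$. It is selected with probability $l'/l$, and by induction has value at most $-n/l'$. This proves the claim.

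So the optimal reward after the trace $w$ is $1$ if $w\in L_{\le n}$, and $0$ otherwise. The machine offers no choices and pays nothing before the episode ends, which gives the stated property.

The number of vertices and the rewards are polynomial in $n$ and in $W=2^{O(n/k+1)}$. Also $\tau\le|w|+O(n)$. This gives the bound on the cost. ∎

*Proof of Corollary 2.* For the upper bound, use Theorem 2 with length bound $4n$, and multiply the rewards by $4$. By Markov's inequality, a $1$-optimal strategy satisfies $L$ with probability at least $\mathrm{Sat}(E,L_{\le4n})-\frac14\ge\mathrm{Sat}(E,L)-\frac12$.

For the lower bound, use Theorem 1(a) with $\varepsilon=\frac15$ and $t=\lfloor n/(Ck)\rfloor$. If $t\ge C$, the cost must exceed $2^t$. Otherwise $n/k$ is bounded, and the claim holds because every cost is at least $2$. ∎

## F Proofs of Theorems 3 and 4

The *shape* of a sequence of groups is obtained by blanking out its bits and selectors. Given $b$, a block is *long* if each of its fields has length at least $b$.

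**Lemma 5 (Correlation Bound).** *Consider a PPDA with $N$ states, a shape of length $\ell$, and a set of its blocks that includes $m\ge1$ long ones, where $b\ge1000\log_2(4N\ell/m)$. Fill the shape uniformly at random. Let $\chi=-1$ if the values of the blocks in the set have an odd sum, and $\chi=1$ otherwise. Then $|\mathbb E[\chi\cdot\mathrm{acc}]|\le2e^{-m/8}$.*

*Proof.* In each of the $m$ long blocks, mark four *windows*: the last $b$ bits of $x_1$ and of $x_2$, and the first $b$ bits of $x_3$ and of $x_4$. Condition on everything except these windows and the $m$ selectors. Cut the input after each window. This gives $4m+1$ segments, four for each block and a final one. By Lemma 4, there are at most $(4N\ell/m)^{35m}$ skeletons.

A run *misses* a block if the two segments whose windows are named by its selector are not linked. The two candidate links cross, so at most one is present. Which one, if any, is settled before the selector is read. Hence, given the windows, the coins of the PPDA, and the earlier selectors, each block is missed with probability at least $\frac12$. By Azuma's inequality, the runs that miss fewer than $m/4$ blocks have total probability at most $e^{-m/8}$.

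Now fix the selectors and a skeleton $s$ that misses at least $m/4$ blocks. Merging the four segments of each block leaves a non-crossing graph, which is $3$-colorable. So there are at least $m/12$ missed blocks with no links between them. Fix all windows except the two selected ones in each of these blocks.

Let $X$ concatenate the reversed first windows of these pairs, and $Y$ the second windows. Both have length $d\ge bm/12$. Then $\chi=\pm(-1)^{X\cdot Y}$ with a fixed sign, and Lemma 4 gives $\mathrm{acc}_s=f(X)g(Y)\in[0,1]$. The matrix $((-1)^{X\cdot Y})$ has spectral norm $2^{d/2}$, and $\|f\|_2\|g\|_2\le2^d$. Therefore
$$|\mathbb E_{X,Y}[\chi\cdot\mathrm{acc}_s]|\le2^{-d/2}\le2^{-bm/24}.$$
Together, these skeletons contribute at most $(4N\ell/m)^{35m}2^{-bm/24}\le e^{-m/8}$. ∎

Applied to the PPDA that always accepts, the lemma also gives $|\mathbb E[\chi]|\le2e^{-m/8}$.

### F.1 Proof of Theorem 3

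Choose an integer $b=O(\log N)$ with $b\ge1000\log_2(4N(8b+9))$, and let $m=\lfloor(n-1)/(4b+4)\rfloor$. If $m\ge1$, take a shape of length $n$ that consists of one group of $m$ long blocks. Then $n/m\le8b+9$, so Lemma 5 applies. A word of this shape is in $L_\oplus$ exactly when $\chi=-1$. The average probability of a correct answer is therefore at most
$$\tfrac12+\tfrac12\mathbb E[\chi]-\mathbb E[\chi\cdot\mathrm{acc}]\le\tfrac12+3e^{-m/8}.$$
The bound $\frac12+3e^{-m/8}$ is trivial for $m=0$. Since $m\ge n/(4b+4)-1$ and $3e^{1/8}<4$, the theorem follows. ∎

### F.2 Proof of Theorem 4

As before, assume $k\le2^t$. Let $m=100t$ and $b=C_1kt$, where $C_1\ge2$ is an absolute integer constant fixed below. Put $\gamma=2e^{-m/8}$.

**The chain $G$.** It generates a sequence of groups with uniform bits and selectors. A field ends with probability $1/b$ at each step. A group ends with probability $q$ after each block, and the episode ends with probability $q'$ after each group. Seven states suffice, and the state is a function of the letters emitted so far.

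Choose $r_0$, $r_1$, and $q'$, depending only on $\varepsilon$, such that $2^{-r_0}\le\varepsilon/4$ and the number of groups lies in $[r_0,r_1]$ with probability at least $1-\varepsilon/8$.

A block is long with probability $(1-1/b)^{4b}\ge1/256$. So a group has fewer than $m$ long blocks with probability at most $256mq$. Choose $q$ to make this $\varepsilon/(8r_1)$. The horizon of $G$ is then $O_\varepsilon(mb)$. By Markov's inequality, there is $\ell^*=O_\varepsilon(mb)$ that bounds the length of the trace with probability at least $1-\varepsilon/8$.

Call a shape *good* if it has length at most $\ell^*$, between $r_0$ and $r_1$ groups, and at least $m$ long blocks in each group. The shape of the trace is good with probability at least $1-\varepsilon/2$.

**The chain $G'$.** Draw a shape as in $G$. If it is good, fill it uniformly subject to the word not being in $L_\oplus$. Otherwise fill it uniformly. Words longer than $\ell^*$ have the same probability as in $G$. So this distribution is generated by a finite chain $G'$: a prefix tree of depth $\ell^*+1$, followed by $G$.

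By construction, $\mathrm{Sat}(G',L_\oplus)\le\varepsilon/2$. For large $C$ and $t\ge C$, both horizons are at most $n:=\min\{Ckt^2,2^{2t}\}$, and $\ell^*\le n$.

**Rewards as acceptance probabilities.** Put $S=2^t$ and $T=2^{8t}$. Lemma 2 gives a $2^{-2t}$-optimal labelled strategy $\sigma$ of $G\times R$ with $2^{O(kt)}$ labels. It can also be played in $G'\times R$, by computing the state of $G$ from the trace.

Build a PPDA that simulates $R$ under $\sigma$ on its input up to a uniformly random time $i<T$, and accepts with probability $(1+\mathit{rew}_i/S)/2$. Here $\mathit{rew}_i$ is the reward at time $i$, or $0$ after termination. Given the trace $w$, the expected reward of the first $T$ steps is $ST(2\,\mathrm{acc}(w)-1)$ in both chains. The later steps contribute at most $S\,\mathbb E[\tau^2]/T\le2^{-2t}$ in absolute value to the overall expectation.

The PPDA has $2^{O(kt)}$ states, with an absolute implied constant. We can therefore fix $C_1$ so that Lemma 5 applies to every good shape.

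**Comparing the chains.** Condition on a good shape with $r$ groups. The indicator of $w\notin L_\oplus$ equals $2^{-r}\sum_\Gamma\chi_\Gamma$, where $\Gamma$ ranges over the sets of groups and $\chi_\Gamma$ is the sign of Lemma 5 for their blocks. Applying that lemma to each nonempty $\Gamma$ gives
$$\bigl|\Pr[w\notin L_\oplus]-2^{-r}\bigr|\le\gamma,\qquad\bigl|\mathbb E[\mathrm{acc}\cdot\mathbf 1_{w\notin L_\oplus}]-2^{-r}\mathbb E[\mathrm{acc}]\bigr|\le\gamma .$$

For large $t$ we have $\gamma\le2^{-r_1-1}\le\varepsilon/4$. The first inequality then yields $\mathrm{Sat}(G,L_\oplus)\ge1-\varepsilon$. Together, the two inequalities show that conditioning on $w\notin L_\oplus$ changes $\mathbb E[\mathrm{acc}]$ by at most $2\gamma/(2^{-r}-\gamma)\le2^{r_1+2}\gamma$.

On all other shapes the two chains agree. Therefore
$$\mathrm{Val}(G',R)\ge\mathrm{Val}(G,R)-3\cdot2^{-2t}-2ST\cdot2^{r_1+2}\gamma .$$
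The last term equals $2^{9t+r_1+4}e^{-12.5t}$, which is at most $2^{-2t}$ for large $t$. The total loss is thus at most $4\cdot2^{-2t}\le2^{-t}$. ∎
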